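\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\gD}{\mathcal D}
\newcommand{\gG}{\mathcal G}
\newcommand{\gR}{\mathcal R}
\newcommand{\gU}{\mathcal U}
\newcommand{\gO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Sigmoid-Gated Multinomial Logistic Mixture of Experts\\ under Unlimited Over-specification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the sigmoid-gated multinomial logistic mixture of experts fitted with $k$ experts, Pham et al.\ (2026) state a Voronoi-loss rate of order $\sqrt{k\log(n)/n}$, with a constant that also depends on $k$. We remove both the logarithm and the dependence on $k$. Suppose that the input dimension exceeds the number of classes, and is at least five if there are two classes. Then, for an explicit open set of true parameters of full measure, the Hellinger distance is equivalent to a strengthened Voronoi loss over \emph{all} mixing measures, discrete or not. Hence maximum likelihood attains the minimax rate $n^{-1/2}$ simultaneously for all $k$, including $k=\infty$. In every dimension, the same rate holds for each finite $k$ and almost every truth. Some restrictions are unavoidable: the earlier statement is false for certain truths that it covers, and in dimension one uniformity in $k$ can fail on an open set.
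\end{abstract}

\section{Introduction}

A mixture of experts (MoE) \cite{jacobs} averages several predictors with input-dependent weights supplied by a gate. The gate is traditionally a softmax, but normalized sigmoid gates are now used in large language models \cite{deepseek}. Such models have many experts, so it matters how estimation behaves when the number $k$ of fitted experts far exceeds the true number $k^*$.

Pham et al.\ \cite{pham} study the sigmoid-gated multinomial logistic MoE (MLMoE) with $K$ classes and inputs in $\R^d$. Their Theorem~1 asserts an inverse inequality: the Hellinger distance dominates a Voronoi loss $\gD_1$ over mixing measures with at most $k$ atoms. They deduce that the maximum likelihood estimator (MLE) satisfies
\[
\gD_1(\widehat G_n,G^*)=\gO_P\big(\sqrt{Kdk\log(n)/n}\big).
\]
Three issues remain. First, the bound deteriorates with $k$, both explicitly and through the constant in the inverse inequality, so it says nothing when $k$ grows with $n$. Second, it carries a logarithm. Third, its proof rests on identifiability and linear independence claims that do not follow from the stated assumptions (Proposition~\ref{prop:counter}).

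\medskip\noindent\textbf{Contributions.} We address all three.

\smallskip\noindent\emph{An inverse inequality free of $k$.} Put $d_K=K+1$ for $K\ge3$ and $d_2=5$. Under a general position condition, which holds for almost every truth when $d\ge d_K$, we prove the inverse inequality over all probability measures on the parameter space. The number $k^*\ge2$ is arbitrary and may exceed $d$. For finite $k$, we deduce the inequality for almost every truth in every dimension (Theorem~\ref{thm:inverse}).

\smallskip\noindent\emph{The exact rate.} In both cases the MLE converges at the rate $n^{-1/2}$, in a loss that dominates $\gD_1$ (Theorem~\ref{thm:rate}). This rate is minimax (Proposition~\ref{prop:minimax}).

\smallskip\noindent\emph{An obstruction in low dimension.} For $d=1$ there is an open set of truths at which no constant works for all $k$ (Proposition~\ref{prop:one}).

\smallskip
Table~\ref{tab} compares the results. Proofs are in the appendices.

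\begin{table}[h]
\centering\small
\caption{Rates for the MLE in the sigmoid-gated MLMoE.}\label{tab}
\begin{tabular}{|l|l|c|c|c|}\hline
Result & True parameters & Fitted experts & Rate & Uniform in $k$\\\hline
\cite[Theorem 1]{pham} & see Proposition~\ref{prop:counter} & $k<\infty$ & $\sqrt{\log(n)/n}$ & no\\\hline
Theorem~\ref{thm:rate}, case (a) & almost all, $d\ge d_K$ & $k\le\infty$ & $n^{-1/2}$ & yes\\\hline
Theorem~\ref{thm:rate}, case (b) & almost all, $d\ge1$ & $k<\infty$ & $n^{-1/2}$ & not in general\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $u\cdot v$ for the inner product, and $\sigma(t)=1/(1+e^{-t})$. The Hellinger and total variation distances are $d_H$ and $d_V$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $K$, the parameter space, the input law and $G^*$. They depend on $k$ only where we say so.

\section{Related Work}

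Voronoi losses were introduced by Manole and Ho \cite{manole}. They have been applied to the softmax-gated MLMoE \cite{general} and to sigmoid gates in regression \cite{sigmoid,dsmoe}. For the softmax-gated MLMoE, Tran et al.\ \cite{tran} merge redundant atoms to obtain faster rates; the first-moment term in our loss reflects the same idea. These works fix $k$ and lose a logarithm. Zhang and Zhang \cite{zz} observed that over-specified softmax gates have an exact symmetry, which we recall in Section~\ref{sec:main}.

The closest precedent for $k=\infty$ is due to Zhang and Volgushev \cite{zv1,zv2}. They prove that the nonparametric MLE in Gaussian and Poisson mixtures has exact parametric rates when the truth is finitely discrete. Our passage from Theorem~\ref{thm:inverse} to Theorem~\ref{thm:rate} follows their insight that such a truth can be approached from only a small set of directions. Related stability properties of discrete measures are known in sparse deconvolution \cite{duval}. Li, Zhang and Bing \cite{lzb} study the nonparametric MLE for mixtures of logistic regressions, which have no gate.

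Our main work is the inverse inequality. The model is not identifiable over general mixing measures, since $\sigma(t)+\sigma(-t)=1$, and the normalizer of the gate is an unknown function. We use some familiar devices: sending the input to infinity \cite{cybenko,do}, the antipodal symmetry of half-spaces from binary choice models \cite{it}, and conditionally positive functionals as in the L\'evy--Khintchine formula.

\section{Sigmoid Gating with Arbitrarily Many Experts}\label{sec:main}

\textbf{Problem setup.} A component has parameter $\theta=(\alpha,\beta,(a_s,b_s)_{s<K})\in\Theta\subset\R^{K(d+1)}$, and we set $a_K=0$, $b_K=0$. Its gate and expert are
\[
\sigma_\theta(x)=\sigma(\alpha\cdot x+\beta),\qquad
f_{\theta,s}(x)=\frac{\exp(a_s\cdot x+b_s)}{\sum_{t=1}^K\exp(a_t\cdot x+b_t)}.
\]
We call $\alpha,a_1,\dots,a_{K-1}$ its \emph{slopes}. A mixing measure $G$ on $\Theta$ defines
\[
p_G(s\mid x)=\frac{\int\sigma_\theta(x)f_{\theta,s}(x)\dd G(\theta)}{\int\sigma_\theta(x)\dd G(\theta)}.
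\]
For discrete $G$ this is the model of \cite[Section 3]{pham}, whose factors $\exp(\gamma_i)$ are the masses of the atoms. Rescaling $G$ does not change $p_G$, so we take all mixing measures to have mass one. Let $\gG_\infty(\Theta)$ be the set of all of them, and $\gG_k(\Theta)$ the set of those with at most $k$ atoms. The data $(X_i,Y_i)_{i\le n}$ are i.i.d.\ with conditional law $p_{G^*}$, where
\[
G^*=\sum_{j=1}^{k^*}w_j^*\delta_{\theta_j^*},\qquad w_j^*>0,\quad k^*\ge2,\quad K\ge2.
\]

\noindent\textbf{Maximum likelihood estimation.} Put $\ell_n(G)=\sum_i\log p_G(Y_i\mid X_i)$. For $k^*\le k\le\infty$, let $\widehat G_{n,k}$ maximize $\ell_n$ over $\gG_k(\Theta)$. No lower bound is placed on the fitted weights.

\medskip\noindent\textbf{Assumptions.} We always assume (A.1). The other two assumptions are alternatives. Let
\[
E_j=\operatorname{span}(a^*_{j1},\dots,a^*_{j,K-1}),\qquad H_{jl}=E_j+\R\alpha_l^*.
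\]
\begin{itemize}
\item[(A.1)] $\Theta$ is compact, and $X$ takes values in a bounded set $\mathcal X$ and has a Lebesgue density.
\item[(A.2)] (General position.)
\begin{itemize}
\item[(i)] For all $j,l\in[k^*]$, the space $H_{jl}$ has dimension $K$. It contains no $\alpha_i^*$ with $i\ne l$, and no $a^*_{is}-a^*_{it}$ with $i\ne j$, $s\ne t$.
\item[(ii)] Either $\bigcap_jH_{jj}=\{0\}$, or no signed sum $\pm w_2^*\pm\dots\pm w^*_{k^*}$ is zero.
\item[(iii)] If $K=2$, any five or fewer of the $2k^*$ true slopes are linearly independent.
\end{itemize}
\item[(A.3)] The $k^*K$ true slopes are linearly independent over $\mathbb Q$.
\end{itemize}
For every $k^*$, condition (A.2) holds on an open set of full measure when $d\ge d_K$. It also holds whenever the true slopes are linearly independent over $\R$. Condition (A.3) holds almost everywhere for every $d\ge1$. Neither restricts the intercepts.

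The assumptions of \cite{pham} ask only for distinct experts and one nonzero gate slope. They allow both cases of the next proposition, so Theorem~1 there needs a further hypothesis.

\begin{proposition}\label{prop:counter}
Let $\theta_1^*$ be interior to $\Theta$ and let $k>k^*$. If $a^*_{1s}=0$ for all $s$, or if $\alpha_1^*=0$, then $p_G=p_{G^*}$ for some $G\in\gG_k(\Theta)$ with $G\ne G^*$.
\end{proposition}

\noindent\textbf{Voronoi loss.} Let $V_1,\dots,V_{k^*}$ be the Voronoi cells of the true atoms, with ties given to the smallest index. Define
\[
\gD(G,G^*)=\sum_{j=1}^{k^*}\left\{|G(V_j)-w_j^*|+\Big\|\int_{V_j}(\theta-\theta_j^*)\dd G\Big\|+\int_{V_j}\|\theta-\theta_j^*\|^2\dd G\right\}.
\]
We define $\gD(G,G_0)$ in the same way for any $G_0$ with $k^*$ atoms. Up to constants free of $k$, the loss $\gD_1$ of \cite{pham} is obtained by dropping the middle term in cells with more than one fitted atom. Thus $\gD_1\lesssim\gD$.

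\begin{theorem}\label{thm:inverse}
Suppose that either
\begin{itemize}
\item[(a)] (A.2) holds and $k=\infty$, or
\item[(b)] (A.3) holds and $k^*\le k<\infty$.
\end{itemize}
Then $G^*$ has a neighborhood $\gU$ in $\gG_{k^*}(\Theta)$ such that
\begin{equation}\label{eq:inverse}
\E_X\big[d_H(p_G(\cdot\mid X),p_{G_0}(\cdot\mid X))\big]\asymp\gD(G,G_0)
\qquad\text{for all }G\in\gG_k(\Theta),\ G_0\in\gU .
\end{equation}
In case (b), the neighborhood and the lower constant may depend on $k$.
\end{theorem}

\begin{theorem}\label{thm:rate}
In either case of Theorem~\ref{thm:inverse} there is a constant $C$, depending on $k$ only in case (b), with the following property. Let the data come from $G_0\in\gU$, and let $n\ge1$, $t>0$. With probability at least $1-e^{-t}$, every $G\in\gG_k(\Theta)$ with $\ell_n(G)\ge\ell_n(G_0)$ satisfies
\[
\gD(G,G_0)\le C\sqrt{(1+t)/n}.
\]
In particular, under (A.2),
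\[
\sup_{k^*\le k\le\infty}\gD(\widehat G_{n,k},G^*)=\gO_P(n^{-1/2}).
\]
\end{theorem}

Thus the mass and the barycenter of every cell converge at the rate $n^{-1/2}$, however many atoms the cell contains. The root mean square distance of the fitted atoms from the true ones is $\gO_P(n^{-1/4})$. Experts are Lipschitz in their parameters and inherit these rates.

The proof of Theorem~\ref{thm:rate} uses only (A.1) and \eqref{eq:inverse}. For convex $\Theta$, it also removes the logarithm at \emph{any} truth where the inverse inequality of \cite{pham} is valid on $\gG_k(\Theta)$; see Appendix~\ref{app:rate}.

\medskip\noindent\textbf{Comparison with the softmax gate.} The advantage claimed for the sigmoid gate in \cite{pham} concerns truths with a constant expert. By Proposition~\ref{prop:counter}, those truths are not identifiable. Theorem~\ref{thm:inverse} gives a different advantage. Under the softmax gate $e^{\alpha\cdot x}$, split each true atom in half and add the same small vector $v$ to the gate slope of one half. Numerator and denominator are both multiplied by $(1+e^{v\cdot x})/2$, so the density is unchanged \cite{zz}. Hence softmax gating loses identifiability at every interior truth once $k\ge2k^*$. Sigmoid gating keeps it for every finite $k$ at almost every truth.

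\section{Sharpness of the Results}

The rate in Theorem~\ref{thm:rate} cannot be improved, even if $k^*$ is known.

\begin{proposition}\label{prop:minimax}
In either case of Theorem~\ref{thm:inverse}, suppose that $\theta_1^*$ is interior to $\Theta$. Then, with the infimum over all estimators,
\[
\inf_{\widetilde G_n}\sup_{G_0\in\gU}\E_{G_0}\big[\gD(\widetilde G_n,G_0)\big]\asymp n^{-1/2}.
\]
\end{proposition}

Some condition on the dimension is needed for uniformity in $k$.

\begin{proposition}\label{prop:one}
Let $d=1$, $K=2$, $k^*=4$ and $\Theta=[-8\pi,8\pi]^4$. There is a nonempty open set of truths $G^*$, with gate slopes near $\pm1$, such that $p_{G^*}=p_G$ on $\mathcal X$ for some $G\in\gG_\infty(\Theta)$ carried by $\{\alpha=0\}$. For these truths, the best lower constant in \eqref{eq:inverse} at $G_0=G^*$ tends to zero as $k\to\infty$.
\end{proposition}

\section{Discussion}

\textbf{Practical implications.} Under (A.2), one guarantee covers every amount of over-specification, and no penalty or upper bound on $k$ is needed. It applies to any fit whose likelihood reaches that of the truth. Constant experts and constant gates, on the other hand, destroy identifiability.

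\medskip\noindent\textbf{Limitations and future directions.} We do not know whether uniformity in $k$ is generic when $2\le d<d_K$. As in \cite{pham}, the constant in the inverse inequality comes from compactness, so its dependence on $d$, $K$ and the truth is not explicit. We do not treat the temperature variants of the gate.

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:inverse}}

Enlarging $\Theta$ only strengthens the claim. We therefore take $\Theta$ to be a closed ball whose interior contains $Z=\{\theta_1^*,\dots,\theta^*_{k^*}\}$. Let $\chi_j\ge0$ be smooth cutoffs with small disjoint supports, with $\chi_j=1$ near $\theta_j^*$. Put
\[
\phi^{G_0}_{x,s}(\theta)=\sigma_\theta(x)\{f_{\theta,s}(x)-p_{G_0}(s\mid x)\},\qquad \phi_{x,s}=\phi^{G^*}_{x,s}.
\]
Direct calculation and Taylor expansion in each cell give
\begin{align}
\{p_G(s\mid x)-p_{G_0}(s\mid x)\}\int\sigma_\theta(x)\dd G&=\int\phi^{G_0}_{x,s}\dd(G-G_0),\label{eq:linear}\\
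\Big|\int\psi\dd(G-G_0)\Big|&\lesssim\|\psi\|_{C^2(\Theta)}\,\gD(G,G_0).\label{eq:taylor}
\end{align}

\subsubsection{Key Results}

Call a continuous linear functional $L$ on $C^2(\Theta)$ \emph{tangent at $Z$} if $L\psi\ge0$ whenever $\psi\ge0$ vanishes on $Z$. Such a functional has three elementary properties.

\begin{itemize}
\item[(T1)] By the Riesz theorem there is a measure $\nu\ge0$ on $\Theta\setminus Z$, finite outside every neighborhood of $Z$, with $L\psi=\int\psi\dd\nu$ whenever $\psi$ vanishes near $Z$. With a cutoff $\chi$ equal to one near $Z$, the formula
\[
L\psi=L(\chi\psi)+\int(1-\chi)\psi\dd\nu
\]
extends $L$ to bounded Borel functions that are $C^2$ near $Z$. The extension is continuous under \emph{tame} convergence, meaning bounded convergence $\nu$-a.e.\ together with $C^2$ convergence on a fixed neighborhood of $Z$.
\item[(T2)] If $\psi\ge0$ vanishes on $Z$, then $L\psi\ge\int\psi\dd\nu$. In particular $\operatorname{dist}(\cdot,Z)^2$ is $\nu$-integrable. If $\psi$ and its first two derivatives vanish on $Z$, then $L\psi=\int\psi\dd\nu$. Both statements follow by shrinking the cutoff; in the second, $\chi\psi\to0$ in $C^2$.
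\item[(T3)] If $\psi_0\ge0$ vanishes on $Z$, $L\psi_0=0$ and $|\psi|\le C\psi_0$, then $L\psi=0$. Indeed $L(C\psi_0\pm\psi)\ge0$.
\end{itemize}

The core of the paper is the following lemma, proved in Appendix~\ref{app:rigid}.

\begin{lemma}[Rigidity]\label{lem:rigid}
Assume (A.2). If $L$ is tangent at $Z$, $L1=0$, and $L\phi_{x,s}=0$ for all $x\in\R^d$ and $s\in[K]$, then $L=0$.
\end{lemma}

\subsubsection{Main Proof}

Gates and class probabilities are bounded below on $\Theta\times\mathcal X$. Hence $d_H\asymp d_V$ for the conditional laws, and the upper bound in \eqref{eq:inverse} follows from \eqref{eq:linear} and \eqref{eq:taylor}.

\medskip\noindent\textbf{Step 1: a limiting functional.} If the lower bound fails on every neighborhood, there are $G_n^0\to G^*$ in $\gG_{k^*}(\Theta)$ and $G_n\in\gG_k(\Theta)$ with
\[
\E_X[d_V(p_{G_n},p_{G_n^0})]/\gD(G_n,G_n^0)\to0 .
\]
Let $\theta_{jn}\to\theta_j^*$ be the atoms of $G_n^0$. By \eqref{eq:taylor}, the functionals $L_n=(G_n-G_n^0)/\gD(G_n,G_n^0)$ are bounded on the separable space $C^2(\Theta)$. Along a subsequence they converge weak-$*$ to some $L$ with $L1=0$.

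The limit is tangent at $Z$. Indeed, if $\psi\ge0$ vanishes on $Z$, then $\psi(\theta+\sum_j\chi_j(\theta)(\theta_j^*-\theta_{jn}))$ is nonnegative, vanishes at the $\theta_{jn}$ for large $n$, and tends to $\psi$ in $C^2$.

The limit is nonzero. Put $\psi_n=\prod_j\|\theta-\theta_{jn}\|^2$, and let $V_{jn}$ be the cells of $G_n^0$. Uniformly in large $n$,
\[
\min_i\|\theta-\theta_{in}\|^2+|\chi_j-\one_{V_{jn}}|\lesssim\psi_n .
\]
The definition of $\gD$ then gives
\[
1\lesssim L_n\psi_n+\sum_j\big\{|L_n\chi_j|+\|L_n[\chi_j(\theta)(\theta-\theta_{jn})]\|\big\},
\]
and these finitely many test functions converge in $C^2$.

Finally, \eqref{eq:linear} and Fatou's lemma give $L\phi_{x,s}=0$ on a set of $x$ of positive Lebesgue measure. The map $x\mapsto\phi_{x,s}\in C^2(\Theta)$ is real analytic, so this holds for all $x\in\R^d$. In case (a), Lemma~\ref{lem:rigid} gives a contradiction.

\medskip\noindent\textbf{Step 2: lifting to a higher dimension.} In case (b), we may assume that the atoms of $G_n$ converge. Then $L$ is supported on a finite set $F\supset Z$. By (T2), $L\psi$ depends only on the derivatives of $\psi$ of order at most two on $F$.

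The slopes of the points of $F$ generate a free abelian subgroup of $\R^d$. Let $e_1,\dots,e_D$ be a basis, and write $\tilde v\in\mathbb Z^D$ for the coordinates of a slope $v$. Put $T_r=e^{e_r\cdot x}$. Near a point of $F$ with gate slope $\alpha^0$, write
\[
e^{\alpha\cdot x+\beta}=T^{\tilde\alpha^0}e^{(\alpha-\alpha^0)\cdot x+\beta}.
\]
Do the same for the experts, and express $p_{G^*}$ in terms of $T$. This writes $L\phi_{x,s}$ as $Q_s(x,T)$, where $Q_s$ is polynomial in $x$ and rational in $T$, with a denominator that is positive on $(0,\infty)^D$. The functions $x^me^{v\cdot x}$ are linearly independent for distinct pairs $(m,v)$. So $Q_s$ vanishes identically in the independent variables $x$ and $T$.

Fix $x$, and substitute $T_r=e^{e_r\cdot x+z_r}$ with $z\in\R^D$. To interpret the result, define a map $\iota_x$ from a neighborhood of $F$ to the parameter space for inputs in $\R^D$. For $\theta$ near $\theta^0\in F$, the point $\iota_x(\theta)$ has slopes $\tilde\alpha^0,\tilde a_s^0$ and intercepts $\alpha\cdot x+\beta$, $a_s\cdot x+b_s$. This map is injective on $F$. On a large ball containing its image, set
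\[
\tilde L\psi=L(\psi\circ\iota_x),\qquad \tilde G^*=\sum_jw_j^*\delta_{\iota_x(\theta_j^*)}.
\]
Then $\tilde L$ is tangent at $\iota_x(Z)$ and $\tilde L1=0$. The substitution says that $\tilde L\phi^{\tilde G^*}_{z,s}=0$ for all $z$ and $s$. By (A.3), the slopes of $\tilde G^*$ are integer vectors that are independent over $\mathbb Q$, hence over $\R$. So $\tilde G^*$ satisfies (A.2), and Lemma~\ref{lem:rigid} gives $\tilde L=0$.

It follows that $\nu=0$. It also follows that $L$ annihilates $\chi_j$, $\chi_jg$ and $\chi_jg^2$, where $g(\theta)$ is any intercept of $\iota_x(\theta)-\iota_x(\theta_j^*)$. As $x$ varies, these $g$ span all linear forms in $\theta-\theta_j^*$. Taylor's formula and (T3) give $L=0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical law. Write $r_G=p_G/p_{G_0}-1$ and $\gD=\gD(G,G_0)$. Take a ball $B\supset\mathcal X$. Let $\mathcal H$ be the Hilbert space of functions on $B\times[K]$ whose derivatives in $x$ up to order $d$ are square integrable. Differentiating \eqref{eq:linear} in $x$ and using \eqref{eq:taylor} shows that all these derivatives of $r_G$ are uniformly $\gO(\gD)$. Since $\gD$ is bounded,
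\[
\|r_G\|_{\mathcal H}+\|r_G^2\|_{\mathcal H}\lesssim\gD .
\]

By the Sobolev embedding, point evaluations have uniformly bounded norm in the dual space $\mathcal H'$. Thus $\varepsilon_n=\|P_n-P\|_{\mathcal H'}$ is the norm of an average of bounded, centered, i.i.d.\ Hilbert space vectors. It satisfies $\E\varepsilon_n^2\lesssim1/n$. By the bounded differences inequality, $\varepsilon_n\lesssim\sqrt{(1+t)/n}$ with probability at least $1-e^{-t}$.

The $r_G$ are uniformly bounded, so $\log(1+r_G)\le r_G-cr_G^2$ for some $c>0$. Also $Pr_G=0$, and $Pr_G^2\ge(P|r_G|)^2\gtrsim\gD^2$ by \eqref{eq:inverse}. Therefore, for every $G\in\gG_k(\Theta)$,
\[
\frac{\ell_n(G)-\ell_n(G_0)}n\le P_n(r_G-cr_G^2)\le C'\varepsilon_n\gD-c'\gD^2 .
\]
If the left side is nonnegative, then $\gD\lesssim\varepsilon_n$. \qed

\medskip
To justify the remark after Theorem~\ref{thm:rate}, let $\Theta$ be convex and suppose only that $\E_X[d_H(p_G,p_{G^*})]\gtrsim\gD_1(G,G^*)$ on $\gG_k(\Theta)$. Let $\bar G$ replace the atoms of $G$ in each cell by one atom at their barycenter. Then $\gD(G,G^*)\lesssim\gD_1(G,G^*)+\gD_1(\bar G,G^*)$, and Taylor's formula gives $|p_G-p_{\bar G}|\lesssim\gD_1(G,G^*)$. Applying the assumed inequality to both $G$ and $\bar G$ yields \eqref{eq:inverse} at $G_0=G^*$.

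\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

\subsubsection{Key Results}

The \emph{normal maps} are $v(\theta)=\alpha$ and $v(\theta)=a_s-a_t$ for $s\ne t$. Their values are the \emph{normals} of $\theta$. By (A.2)(i), the true normals are nonzero, and no two are parallel except for the pairs $\pm(a^*_{js}-a^*_{jt})$. Define the disjoint sets
\[
\gR_j=\{\theta\in\Theta: v(\theta)\text{ is a positive multiple of }v(\theta_j^*)\text{ for every normal map }v\}.
\]

Let $\bar\sigma_\theta(u)$, $\bar f_{\theta,s}(u)$, $\bar p_s(u)$ and $\bar\phi_{u,s}(\theta)$ be the limits of $\sigma_\theta(x)$, $f_{\theta,s}(x)$, $p_{G^*}(s\mid x)$ and $\phi_{x,s}(\theta)$ along $x=Ru$ as $R\to\infty$. Call $u$ \emph{regular} if it is orthogonal to no true normal. We say that gate $i$ is \emph{on} at $u$ if $\alpha_i^*\cdot u>0$.

The next two lemmas are proved in Appendices~\ref{app:dir} and~\ref{app:scale}. The first recovers the directions of the normals. The second recovers their lengths and the intercepts.

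\begin{lemma}\label{lem:dir}
Assume (A.2). Let $\Lambda\ge0$ be a finite measure on $\Theta$ with $\int\bar\phi_{u,s}\dd\Lambda=0$ for all regular $u$ and all $s$. Then $\Lambda$ is carried by $\bigcup_j\gR_j$, and $\Lambda(\gR_j)=cw_j^*$ for a constant $c$.
\end{lemma}

\begin{lemma}\label{lem:scale}
Let $L$ be tangent at a single point $\theta^0$, with $L1=0$. Let $\lambda,\gamma$ be real affine functions of $\theta$ with $\lambda(\theta^0)=1$ and $\gamma(\theta^0)=0$. If $L[\sigma(\lambda t+\gamma)]=0$ for all $t\in\R$, then $L$ annihilates $\lambda-1$, $\gamma$, $(\lambda-1)^2$ and $\gamma^2$.
\end{lemma}

\subsubsection{Main Proof}

For regular $u$ we have $\phi_{Ru,s}\to\bar\phi_{u,s}$ tamely. The limit is constant near $\theta_j^*$ and on $\gR_j$, for each $j$. Hence
\begin{equation}\label{eq:infty}
L\bar\phi_{u,s}=0\qquad\text{for all regular }u.
\end{equation}

\noindent\textbf{Step 1: wall directions.} Fix $j$ and a normal map $v$. A \emph{wall direction} for $(j,v)$ is a vector $u$ that is orthogonal to $\pm v(\theta_j^*)$ and to no other true normal, and that satisfies the following condition.
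\begin{itemize}
\item If $v=a_s-a_t$: gate $j$ is on, and $a^*_{js}\cdot u>a^*_{jr}\cdot u$ for all $r\ne s,t$.
\item If $v=\alpha$: some gate $l\ne j$ is on, and some class $s$ has $\bar f_{\theta_l^*,s}(u)=1$ and $\bar f_{\theta_j^*,s}(u)=0$.
\end{itemize}
Wall directions form a relatively open subset of $v(\theta_j^*)^\perp$. In the first case it is nonempty because $\dim H_{jj}=K$. In the second, take a vector in $H_{jj}^\perp$ that turns gate $l$ on and is orthogonal to no normal of $\theta_l^*$. Then perturb it within $(\alpha_j^*)^\perp$ so that expert $j$ selects a different class from expert $l$. Whenever a wall direction is used below, $s$ denotes the class in its definition.

\medskip\noindent\textbf{Step 2: $\nu$ is finite outside $\bigcup_j\gR_j$.} Let $u_0$ be a wall direction for $(j,v)$. Choose small disjoint balls $U_i$ around the $\theta_i^*$ and a small neighborhood $O$ of $u_0$. For regular $u\in O$, the function $\bar\phi_{u,s}$ is constant on $U_i$ for $i\ne j$. On $U_j$ it is a constant plus $\kappa(u)I_u(\theta)$. Here $I_u\in[0,1]$ equals $1$ if $v(\theta)\cdot u>0$ and $0$ if $v(\theta)\cdot u<0$. The coefficient is $\kappa=1$ if $v=a_s-a_t$, and $\kappa=-\bar p_s(u)\le-w_l^*$ if $v=\alpha$. So \eqref{eq:infty} reads
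\[
0=\sum_i\bar\phi_{u,s}(\theta_i^*)\,L\one_{U_i}+\int_{\Theta\setminus\bigcup_iU_i}\bar\phi_{u,s}\dd\nu+\kappa(u)\int_{U_j}\{I_u-I_u(\theta_j^*)\}\dd\nu .
\]
The first two terms are bounded uniformly in $u$, and the last integrand has constant sign. Therefore
\[
\nu\{\theta\in U_j:(v(\theta)\cdot u)(v(\theta_j^*)\cdot u)<0\}\le C .
\]
Let $u\to u_0$ from each side of the wall. Fatou's lemma gives $\nu\{\theta\in U_j:v(\theta)\cdot u_0\ne0\}\le2C$. Apply this to a basis of $v(\theta_j^*)^\perp$ made of wall directions, for each $v$. Near $\theta_j^*$, parallel normals are positively parallel. So the restriction $\nu_0$ of $\nu$ to the complement of $\bigcup_j\gR_j$ is finite.

\medskip\noindent\textbf{Step 3: localization.} Shrink $U_j$ so that it misses $\gR_i$ for $i\ne j$, and put $L_j\psi=(L-\nu_0)(\one_{\gR_j\cup U_j}\psi)$. By (T2), $L_j$ is tangent at the single point $\theta_j^*$, with associated measure $\nu|_{\gR_j}$. Moreover $L=\nu_0+\sum_jL_j$.

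For regular $u$ we have $L_j\bar\phi_{u,s}=(L_j1)\bar\phi_{u,s}(\theta_j^*)$ and $\int\bar\phi_{u,s}\dd G^*=0$. For large $M$, Lemma~\ref{lem:dir} therefore applies to
\[
\Lambda=\nu_0+\sum_j(L_j1+Mw_j^*)\delta_{\theta_j^*}.
\]
It gives $\nu_0=0$ and $L_j1=(c-M)w_j^*$. Since $L1=0$, we get $L_j1=0$ for every $j$.

\medskip\noindent\textbf{Step 4: reduction to one sigmoid.} Fix $j$. Let $z_\theta(x)$ be either $\alpha\cdot x+\beta$ or $a_s\cdot x+b_s$ with $s<K$. Its slope $v(\theta)$ is a normal map, because $a_K=0$. Put $Q(x)=L_j[\sigma(z_\theta(x))]$. Take a wall direction $u$ for $(j,v)$, any $y\in\R^d$, and $x=y+Ru$ with $R\to\infty$.

For $i\ne j$, both $\sigma_\theta(x)$ and $\sigma_\theta(x)f_{\theta,s}(x)$ tend to constants, tamely for $L_i$. Since $L_i1=0$, we get $L_i\phi_{x,s}\to0$. Hence
\[
L_j[\sigma_\theta(x)f_{\theta,s}(x)]-p_{G^*}(s\mid x)\,L_j[\sigma_\theta(x)]\to0 .
\]
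If $v=\alpha$, then $\sigma_\theta f_{\theta,s}\to0$ tamely for $L_j$, while $\liminf p_{G^*}(s\mid x)\ge w_l^*$. If $v=a_s$, then $\sigma_\theta\to1$ and $\sigma_\theta f_{\theta,s}-\sigma(z_\theta)\to0$ tamely for $L_j$. In both cases the errors near $\theta_j^*$ are exponentially small in $R$, and two derivatives cost only a factor $\gO(R^2)$. We conclude that $Q(y+Ru)\to0$.

The third derivative of $Q(y+Ru)$ in $R$ is $L_j[(v(\theta)\cdot u)^3\sigma'''(z_\theta(x))]$. This test function vanishes on $\gR_j$, and its first two derivatives vanish at $\theta_j^*$. By (T2), the third derivative is zero. So $Q(y+Ru)$ is a polynomial in $R$ that tends to zero, and $Q(y)=0$ for all $y$.

Now choose $e$ and $y$ with $v(\theta_j^*)\cdot e=1$ and $z_{\theta_j^*}(y)=0$. Since $Q(y+te)=0$, Lemma~\ref{lem:scale} applies with $\lambda=v(\theta)\cdot e$ and $\gamma=z_\theta(y)$. As $z$, $e$ and $y$ vary, the functions $\lambda-1$ and $\gamma$ span all linear forms in $\theta-\theta_j^*$. Thus $L_j$ annihilates all affine functions and a positive definite quadratic form in $\theta-\theta_j^*$. Taylor's formula and (T3) give $L_j=0$. \qed

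\subsection{Proof of Lemma~\ref{lem:dir}}\label{app:dir}

Put
\[
S(u)=\int\bar\sigma_\theta(u)\dd\Lambda,\qquad N_s(u)=\int\bar\sigma_\theta(u)\bar f_{\theta,s}(u)\dd\Lambda,\qquad S^*(u)=\sum_iw_i^*\one\{\text{gate $i$ is on}\}.
\]
At regular points, the hypothesis says that
\begin{equation}\label{eq:NS}
N_s=S\,\bar p_s,\qquad \bar p_s=\sum_i\pi_i\bar f_{\theta_i^*,s}.
\end{equation}
Here $\pi_i=w_i^*\one\{\text{gate $i$ is on}\}/S^*$ if some gate is on. Otherwise the probability vector $\pi$ is carried by the indices that maximize $\alpha_i^*\cdot u$.

If no nonzero normal of $\theta$ is orthogonal to $u$, then
\begin{equation}\label{eq:product}
\bar\sigma_\theta(u)\bar f_{\theta,s}(u)=c_{\theta,s}\prod_v\one\{v\cdot u>0\}.
\end{equation}
The product runs over the nonzero vectors among $\alpha$ and $a_s-a_t$, $t\ne s$, and $c_{\theta,s}\in(0,1]$ does not depend on $u$. The proof exploits the fact that there are at most $K$ factors.

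For a proper subspace $H$, call $u\in H^\perp$ \emph{generic} if it has two properties. For $(\Lambda+G^*)$-a.e.\ $\theta$, it is orthogonal to no normal of $\theta$ outside $H$. It is also orthogonal to no difference $\alpha_i^*-\alpha_{i'}^*$ outside $H$. By Fubini's theorem, almost every $u\in H^\perp$ is generic. If $u$ is generic, so is $-u$.

\medskip\noindent\textbf{Step 1: a finite-difference identity.} Fix $j$, a class $s$, and an ordering $t_1,\dots,t_{K-1}$ of the other classes. Let $H=H_{jl}$, where $l=j$ is allowed. It has the basis $v_r=a^*_{js}-a^*_{jt_r}$ for $r<K$, and $v_K=\alpha_l^*$. Let $y_1,\dots,y_K\in H$ be the dual basis. For generic $u\in H^\perp$ and signs $\epsilon\in\{\pm1\}^{K-1}$, $\xi\in\{\pm1\}$, consider
\[
x_\delta=u+\sum_{r<K}\epsilon_r\delta^ry_r+\xi\delta^Ky_K,\qquad\delta\downarrow0 .
\]
We also allow $H=E_j$, in which case $v_K$, $y_K$ and $\xi$ are omitted.

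For small $\delta$ the point $x_\delta$ is regular. For a nonzero normal $v$ of $\Lambda$-a.e.\ $\theta$, the indicator $\one\{v\cdot x_\delta>0\}$ is eventually constant. If $v\notin H$, it equals $\one\{v\cdot u>0\}$. If $v\in H$, it depends on a single sign, namely the one attached to the first $y_r$ with $v\cdot y_r\ne0$. By dominated convergence, all terms in \eqref{eq:NS} have limits, which we write as functions of $(u,\epsilon,\xi)$.

Apply $\Delta F=\sum_\epsilon\epsilon_1\cdots\epsilon_{K-1}F(u,\epsilon,\xi)$. This annihilates the product \eqref{eq:product} unless every $\epsilon_r$ occurs in it. In that case at most one factor is left to depend on $u$ or on $\xi$. Hence
\[
\Delta N_s=\Phi(u)+\kappa\one\{\xi=1\},
\]
where $\kappa$ and $\Phi(u)+\Phi(-u)$ do not depend on the generic vector $u$.

On the other side of \eqref{eq:NS}, we have $\bar p_s=\pi_j\one\{\epsilon=+\}+q$. Here $+$ denotes $(1,\dots,1)$ and $q=\sum_{i\ne j}\pi_i\bar f_{\theta_i^*,s}$. By (A.2)(i), neither $\pi$ nor $q$ depends on $\epsilon$. This includes the case where all gates are off: the maximizing index is then $l$ if $H=H_{jl}$, and is determined by $u$ if $H=E_j$. We obtain
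\begin{equation}\label{eq:key}
\pi_j(u,\xi)\,S(u,+,\xi)+\tau\,q(u,\xi)=\Phi(u)+\kappa\one\{\xi=1\},
\end{equation}
where $\tau=\Delta S$. The integrand of $S$ involves at most one sign, so $\tau=0$ if $K\ge3$. If $K=2$, then $\tau$ is the constant $\int_{\{\alpha\in H\}}\operatorname{sgn}(\alpha\cdot y_1)\dd\Lambda$.

\medskip\noindent\textbf{Step 2: $\tau=0$ also when $K=2$ and $H=H_{jl}$ with $l\ne j$.} Suppose first that $k^*\ge3$, and take a third index $i$. By (A.2)(iii), some $u_0\in H^\perp$ is orthogonal to $a^*_{l1}$, is orthogonal to no other true slope outside $H$, and satisfies $\alpha_j^*\cdot u_0<0<\alpha_i^*\cdot u_0$. Take generic $u^+,u^-$ near $u_0$ on opposite sides of $(a^*_{l1})^\perp$. At both points $\pi_j=0$, so \eqref{eq:key} gives
\[
\pm\tau\,\pi_l(u^+,\xi)=\Phi(u^+)-\Phi(u^-).
\]
The weight $\pi_l$ is zero for $\xi=-1$ and positive for $\xi=1$. Hence $\tau=0$.

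Suppose now that $k^*=2$, so that the four true slopes are independent. Where only gate $i$ is on, \eqref{eq:NS} gives $N_t=0$ for the class $t$ that expert $i$ rejects. By Fubini's theorem, the following holds for $\Lambda$-a.e.\ $\theta$ and both $i$: the numbers $a_1\cdot u$ and $a^*_{i1}\cdot u$ have the same strict sign for almost every $u$ in the open cone
\[
C_i=\{u:\alpha\cdot u>0,\ \alpha_i^*\cdot u>0>\alpha^*_{3-i}\cdot u\}.
\]
Suppose that such a $\theta$ has $\alpha\in H\setminus\R\alpha_l^*$. Then both cones are nonempty. Take $e$ orthogonal to $\alpha_j^*,\alpha_l^*,a^*_{j1}$, with $a^*_{l1}\cdot e=1$. Both cones are invariant under translation along $e$. The sign condition on $C_j$ forces $a_1\cdot e=0$, and then the condition on $C_l$ fails. So $\Lambda\{\alpha\in H\setminus\R\alpha_l^*\}=0$, and $\tau=0$.

\medskip\noindent\textbf{Step 3: the masses on the true gate directions.} Let $A_i^\pm$ be the set where $\alpha$ is a positive multiple of $\pm\alpha_i^*$. Put
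\[
M_i=\Lambda(A_i^+)-\Lambda(A_i^-),\qquad c=\min_iM_i/w_i^* .
\]
Let $\Lambda'$ be the restriction of $\Lambda$ to the complement of $\bigcup_iA_i^+$, and put $S'=\int\bar\sigma_\theta\dd\Lambda'$. Then
\begin{equation}\label{eq:split}
S=S'+\sum_i\Lambda(A_i^+)\one\{\text{gate $i$ is on}\},\qquad S'\ge0,\qquad\Lambda(A_i^+)\ge M_i\ge cw_i^*.
\end{equation}

Take $l\ne j$, $H=H_{jl}$, and a generic $u_1\in H^\perp$ with $\alpha_j^*\cdot u_1>0$. At $-u_1$, gate $j$ is off and is dominated by gate $l$. So $\pi_j(-u_1,\xi)=0$ for both $\xi$, and \eqref{eq:key} gives $\kappa=0$. At $u_1$ we have $\pi_j=w_j^*/S^*$, so the ratio $S(u_1,+,\xi)/S^*(u_1,\xi)$ does not depend on $\xi$. As $\xi$ passes from $-1$ to $1$, its numerator increases by $M_l$ and its denominator by $w_l^*$. Therefore
\[
S(u_1,+,\xi)=\frac{M_l}{w_l^*}\,S^*(u_1,\xi).
\]

Choose $l$ with $M_l/w_l^*=c$. Gate $j$ is on at $u_1$, so comparison with \eqref{eq:split} gives
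\begin{equation}\label{eq:zero}
\Lambda(A_j^+)=M_j=cw_j^*,\qquad S'(u_1,+,\xi)=0 .
\end{equation}
Since $j\ne l$ was arbitrary, every index attains the minimum. Hence \eqref{eq:zero} holds for all pairs $j\ne l$. In particular $S=cS^*+S'$ and $\Lambda(A_i^-)=0$ for all $i$. Also $\Lambda'\{\alpha=0\}=0$, because $\bar\sigma_\theta=\sigma(\beta)>0$ on that set.

We record an observation, valid for any $H=H_{jl}$, including $l=j$.
\begin{quote}
$(*)$ If, for some generic $u$ and some $\xi$, we have $S'(u,+,\xi)=0$ for every class $s$ and every ordering, then $\Lambda'\{\alpha\in H\}=0$.
\end{quote}
Indeed, the hypothesis gives $\alpha\cdot y_1\le0$ for $\Lambda'$-a.e.\ $\theta$ with $\alpha\in H$. Now $y_1$ is the vector in $H\cap(\alpha_l^*)^\perp$ that lowers the logit of class $t_1$ in expert $j$ by one, relative to all other classes. As $t_1$ ranges over $[K]$, these vectors sum to zero and span $H\cap(\alpha_l^*)^\perp$. So $\alpha$ is orthogonal to all of them, which means $\alpha\in\R\alpha_l^*$. That set is $\Lambda'$-null.

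By \eqref{eq:zero}, $(*)$ and the genericity of $u_1$,
\begin{equation}\label{eq:strict}
\alpha\cdot u_1<0\qquad\text{for $\Lambda'$-a.e.\ }\theta .
\end{equation}

\noindent\textbf{Step 4: there are no other gate directions.} Take $H=E_j$. By \eqref{eq:strict}, $\Lambda\{\alpha\in E_j\}=0$. So $\tau=0$, and $S'(u,+)=\Lambda'\{\alpha\cdot u>0\}$. Put $\Psi(u)=\pi_j(u)S'(u,+)\ge0$. Since $\pi_jS^*=w_j^*\one\{\alpha_j^*\cdot u>0\}$, identity \eqref{eq:key} shows that $\Psi(u)+\Psi(-u)$ is constant over generic $u\in E_j^\perp$.

Let $u\to u_1$. Then $S'(u,+)\to0$ by \eqref{eq:strict}, and $\pi_j(-u)=0$ eventually. So the constant is zero, and $\Psi\equiv0$. Using a countable dense set of generic $u$, we find that $\Lambda'$-a.e.\ $\theta$ has $\alpha\cdot u\le0$ on the half-space $\{u\in E_j^\perp:\alpha_j^*\cdot u>0\}$. Such an $\alpha$ is orthogonal to the boundary of the half-space, so it lies in $H_{jj}$. This holds for every $j$. If $\bigcap_jH_{jj}=\{0\}$, we conclude that $\Lambda'=0$.

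Otherwise $K\ge3$ by (A.2)(iii), and the second alternative of (A.2)(ii) holds. Take $H=H_{11}$. For $\Lambda'$-a.e.\ $\theta$ we have $\alpha\in H\setminus\R\alpha_1^*$, so $S'(u,+,\xi)$ is a number $S'_0$ independent of $u$ and $\xi$. Identity \eqref{eq:key} gives
\[
\kappa=cw_1^*+S_0'\,\{\pi_1(u,1)-\pi_1(u,-1)\}.
\]
Let $W(u)=\sum_{i\ge2}w_i^*\one\{\alpha_i^*\cdot u>0\}$. The expression in braces is $w_1^*/(w_1^*+W(u))$ if $W(u)>0$, and $0$ if $W(u)=0$. This is an injective function of $W(u)$, and $W(u)\ne W(-u)$ by (A.2)(ii). So $S_0'=0$ for every class and ordering, and $(*)$ gives $\Lambda'=0$.

\medskip\noindent\textbf{Step 5: the experts.} Now $\Lambda$ is carried by $\bigcup_iA_i^+$ and $S=cS^*$. Hence, at regular points,
\[
N_s=c\sum_iw_i^*\bar\sigma_{\theta_i^*}\bar f_{\theta_i^*,s}.
\]
With $H=H_{jj}$, this gives $\kappa=cw_j^*$. The integrand that defines $\kappa$ is at most one. It is zero unless all $K$ signs occur in \eqref{eq:product}, which requires all normals of $\theta$ to lie in $H_{jj}$. By (A.2)(i), only $A_j^+$ can contribute, and its mass is exactly $cw_j^*$. So all normals of $\Lambda$-a.e.\ $\theta\in A_j^+$ lie in $H_{jj}$, for every $j$.

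Finally, let $v=a^*_{js}-a^*_{jt}$. Take a corresponding wall direction $u$ that is generic for $H=\R v$. Then
\[
N_s(u+\delta v)-N_s(u-\delta v)\to cw_j^*\qquad\text{as }\delta\downarrow0 .
\]
Only points with a nonzero normal parallel to $v$ contribute to this limit. Since $v\notin H_{ii}$ for $i\ne j$, almost all of them lie in $A_j^+$. Comparing masses again, $\Lambda$-a.e.\ $\theta\in A_j^+$ has $\bar f_{\theta,s}(u+\delta v)=1$ for small $\delta$. Exchanging $s$ and $t$ gives $\bar f_{\theta,t}(u-\delta v)=1$. Thus
\[
(a_s-a_t)\cdot(u+\delta v)>0>(a_s-a_t)\cdot(u-\delta v)\qquad\text{for small }\delta .
\]
So $(a_s-a_t)\cdot u=0$, and by genericity $a_s-a_t$ is a positive multiple of $v$. Hence $\Lambda$-a.e.\ point of $A_j^+$ lies in $\gR_j$. \qed

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

\textbf{Step 1: $\nu\{\lambda<1\}=0$.} Let $0<\varepsilon<1/2$, and use in (T1) a cutoff $\chi$ supported in $\{\lambda>1-\varepsilon\}$. As $t\to-\infty$,
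\[
e^{(1-2\varepsilon)t}\,\nu\{\lambda<1-2\varepsilon\}\lesssim\int(1-\chi)\sigma(\lambda t+\gamma)\dd\nu=-L[\chi\sigma(\lambda t+\gamma)]=\gO(t^2e^{(1-\varepsilon)t}).
\]
So $\nu\{\lambda<1-2\varepsilon\}=0$. In particular, $L\psi$ depends only on the restriction of $\psi$ to $\{\lambda>1/2\}$.

\medskip\noindent\textbf{Step 2: a summation identity.} Let $t_0=2+2\sup_\Theta|\gamma|$. For complex $t$ with $\operatorname{Re}t<-t_0$, the function $e^{m(\lambda t+\gamma)}$ has $C^2$ norm $\gO(m^2(1+|t|^2)e^{-m})$ on $\{\lambda>1/2\}$. So $\sum_{m\ge1}(-1)^{m-1}L[e^{m(\lambda t+\gamma)}]$ is holomorphic in that half-plane. For real $t$ it equals $L[\sigma(\lambda t+\gamma)]$, so it vanishes identically.

By Fourier inversion, any $\varphi\in C_c^\infty(\R)$ is an integral of the functions $r\mapsto e^{tr}$, with $\operatorname{Re}t=-2t_0$, against a rapidly decreasing weight. Integrating term by term gives
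\begin{equation}\label{eq:sum}
\sum_{m\ge1}(-1)^{m-1}L[e^{\pm m\gamma}\varphi(m\lambda)]=0
\end{equation}
with the plus sign. The minus sign follows because $L1=0$ and $\sigma(\lambda t-\gamma)=1-\sigma(-\lambda t+\gamma)$, so the hypothesis also holds for $-\gamma$.

\medskip\noindent\textbf{Step 3: $\lambda$ is an integer $\nu$-a.e.} Otherwise let $N\ge1$ be the least integer with $\nu\{N<\lambda<N+1\}>0$. Take $\varphi\ge0$ supported in $(N,N+1)$. Every $\varphi(m\lambda)$ vanishes near $\theta^0$. If $m\ge2$ and $\varphi(m\lambda)\ne0$, then $\lambda$ is a non-integer below $N$, and the set of such points is $\nu$-null. So \eqref{eq:sum} reduces to $\int e^\gamma\varphi(\lambda)\dd\nu=0$ for all such $\varphi$, a contradiction.

\medskip\noindent\textbf{Step 4: large primes.} By (T2), $L'=L-\nu|_{\{\lambda\ge2\}}$ is tangent at $\theta^0$. It is supported on $\{\lambda=1\}$. Let $p>\sup_\Theta\lambda$ be a prime and let $g$ be a polynomial. Choose $\varphi$ supported in $(p-1,p+1)$ with $\varphi(r)=g(r/p)$ near $p$. For an integer $N<p$, the function $\varphi(m\lambda)$ vanishes near $\{\lambda=N\}$ unless $mN=p$, that is, unless $N=1$ and $m=p$. So \eqref{eq:sum} gives
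\begin{equation}\label{eq:prime}
L'[e^{\pm p\gamma}g(\lambda)]=0 .
\end{equation}
For two such primes $p>p'$, it follows that $L'$ annihilates
\[
\psi_0=e^{p\gamma}(\lambda-1)^2+\cosh(p\gamma)-\cosh(p'\gamma)\gtrsim(\lambda-1)^2+\gamma^2 .
\]
By (T3), $L'$ annihilates every $C^2$ function that is $\gO((\lambda-1)^2+\gamma^2)$. Then \eqref{eq:prime} gives $L'[1\pm p\gamma]=0$ and $L'[\lambda-1]=0$. In particular $L'1=0$, so $\nu\{\lambda\ge2\}=L1-L'1=0$. Thus $L=L'$, and the lemma follows. \qed

\subsection{Proofs of Propositions~\ref{prop:counter} and~\ref{prop:minimax}}

\emph{Proposition~\ref{prop:counter}.} In the first case, expert $1$ is a constant point in the interior of the probability simplex. Write it as the midpoint of two nearby points, each of which is a constant expert. Replace the first atom by these two experts, each with the same gate and half the weight. In the second case, change $\beta_1^*$ slightly, adjust the weight so that $w_1\sigma(\beta_1)$ is unchanged, and renormalize. Neither operation changes the density. \qed

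\medskip\noindent\emph{Proposition~\ref{prop:minimax}.} The upper bound follows by integrating the tail bound in Theorem~\ref{thm:rate}. For the lower bound, let $G_h\in\gU$ be obtained by moving $\theta_1^*$ a distance $h=cn^{-1/2}$. By \eqref{eq:linear} and \eqref{eq:taylor}, the $\chi^2$ divergence for one observation is $\gO(h^2)$. So for small $c$, the laws of the two samples are within total variation distance $1/2$. By \eqref{eq:taylor}, every $G$ satisfies
\[
\gD(G,G^*)+\gD(G,G_h)\gtrsim\Big\|\int\theta\dd(G_h-G^*)\Big\|=w_1^*h .
\]
Le Cam's two-point method completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

\textbf{Step 1: the truths.} Let $G^\circ$ give mass $1/4$ to each of the points $(\alpha,\beta,a_1,b_1)=(\pm1,0,\pm1,0)$. Its density and its gate denominator are both identically $1/2$. Let $\Omega=\{z\in\mathbb C:|\operatorname{Im}z|\le1+|\operatorname{Re}z|\}$.

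For $(\alpha,\beta)$ near $(\pm1,0)$, the function $\sigma(\alpha z+\beta)$ is holomorphic near $\Omega$. As $\operatorname{Re}z\to\pm\infty$, it approaches its limits with uniform error $\gO(e^{-|\operatorname{Re}z|/2})$. It therefore depends continuously on $(\alpha,\beta)$ in the supremum norm on $\Omega$. So for $G^*$ near $G^\circ$,
\[
2p_{G^*}(1\mid z)-1=c_0+c_1\tanh(z/2)+F(z),
\]
where $F$ is holomorphic on $\Omega$ and is $\gO(e^{-|\operatorname{Re}z|/2})$. By dominated convergence,
\[
\varepsilon=|c_0|+|c_1|+\int_{\partial\Omega}|F(z)|\,|\mathrm dz|\to0\qquad\text{as }G^*\to G^\circ .
\]

\noindent\textbf{Step 2: duality.} Let $I\supset\mathcal X$ be a compact interval. Consider the functions $\int\tanh((ax+b)/2)\dd\rho$, with $\rho$ a probability measure on $[-8\pi,8\pi]^2$. They form a compact, convex, symmetric subset of $C(I)$. They are exactly the functions $2p_G(1\mid\cdot)-1$ with $G=\delta_{(0,0)}\otimes\rho$.

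Let $Q$ be a signed measure on $I$ with $|\int\tanh((ax+b)/2)\dd Q|\le1$ for all $|a|,|b|\le8\pi$. By the Hahn--Banach theorem, it suffices to show that $|\int(2p_{G^*}(1\mid\cdot)-1)\dd Q|\lesssim\varepsilon$, uniformly in $Q$. The terms with $c_0$ and $c_1$ are immediate. By Cauchy's formula for $F$, it remains to bound
\[
\mathcal C(\zeta)=\int\frac{\mathrm dQ(x)}{x-\zeta}
\]
on $\partial\Omega$ by an absolute constant.

\medskip\noindent\textbf{Step 3: M\"obius inversion.} Put $U(\xi,\eta)=\operatorname{Re}\mathcal C(\xi+i\eta)$. The partial fraction expansion of $\tanh$ gives
\[
T(\xi,\eta):=\int\tanh\frac{\pi(x-\xi)}{2\eta}\dd Q(x)=\frac{4\eta}\pi\sum_{m\ge1\text{ odd}}U(\xi,m\eta).
\]
We have $|T|\le1$ when $\eta\ge1/4$ and $|\xi|\le8\eta$. For fixed $Q$ and $\xi$ we have $U=\gO(\eta^{-2})$, so M\"obius inversion over the odd integers is valid. Let $\mu$ be the M\"obius function. For smooth $\omega$ supported in $[1/2,3/2]$, inversion gives
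\[
\int U(\xi,\eta)\,\omega(\eta/\eta_0)\dd\eta=\frac\pi4\int_{1/2}^\infty T(\xi,\eta_0r)\sum_{m\text{ odd}}\frac{\mu(m)}m\,\omega(r/m)\,\frac{\mathrm dr}r .
\]
The prime number theorem with its classical error term gives $M(t):=\sum_{m\le t}\mu(m)=\gO(t/\log^2(2+t))$ \cite[Section 6.2]{mv}. The sum over odd $m\le t$ equals $\sum_{i\ge0}M(t/2^i)$ and obeys the same bound. By partial summation, the inner sum above is $\gO(\|\omega\|_{C^1}/\log^2(2+r))$. So the integral is $\gO(\|\omega\|_{C^1})$ whenever $\eta_0\ge1/2$ and $|\xi|\le4\eta_0$.

Apply the mean value property of the harmonic function $U$, with a smooth radial weight, on the disc of radius $\eta_0/2$ around $(\xi_0,\eta_0)$. This gives $|U(\xi_0,\eta_0)|\lesssim1/\eta_0$ for $\eta_0\ge1/2$ and $|\xi_0|\le3\eta_0$. The gradient estimate for harmonic functions then gives $|\mathcal C'(\xi+i\eta)|\lesssim\eta^{-2}$ for $\eta\ge\max(1,|\xi|)$. Integrating vertically from infinity, where $\mathcal C$ vanishes, bounds $\mathcal C$ on the upper half of $\partial\Omega$. Conjugation handles the lower half. This proves the existence of $G$.

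Finally, approximate $\rho$ weakly by measures with $k$ atoms. The densities converge to $p_{G^*}$ on $I$. The loss $\gD$ stays bounded away from zero, because every fitted gate slope is $0$. \qed

\end{document}
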